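\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{One Identity Explains the Recency Bias\\ of LayerNorm in Transformer Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer decoder can distinguish positions without any positional encoding.
\citet{kim2026} showed that, in a large-dimension model, LayerNorm and causal self-attention make second-layer attention scores increase toward recent tokens.
Their proof computes the scores in closed form and compares a growing numerator with a growing denominator.
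We replace this computation with one identity: after rescaling, the inner product of a query with an earlier key is the squared length of the key minus a constant.
The theorem follows in a few lines, for every sequence length and hidden size.
The same identity handles residual connections and anisotropic inputs.
Separately, we show that for exact Gaussian inputs the ordering holds for the expected scores but not for typical samples.
\end{abstract}

\section{Introduction}

In a Transformer decoder \citep{vaswani2017}, each token attends to a different prefix of the sequence.
This gives the model positional information even when positional encodings are removed \citep{haviv2022}.
For example, the variance of the attention output shrinks with position \citep{chi2023}, and stacked causal attention favors early tokens \citep{wu2025}.

A preference for recent tokens also arises.
\citet{zuo2025} observed that nearby hidden states have higher cosine similarity, and gave an approximate argument based on near-orthogonal embeddings.
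For uniform attention, the cosine between positions $j\le i$ is about $\sqrt{j/i}$ \citep[see][]{dawes2026}.
\citet{kim2026} treated the far from uniform attention produced by LayerNorm \citep{ba2016}, and their main theorem states that the second-layer scores increase strictly with the key position.
The two proofs we know are both theirs.
One expands the scores into an explicit quotient (their Appendix A.1).
The other, in a more general setting, factors the scores and computes successive differences of squared norms (their Appendix A.3).

We give a proof that needs neither calculation.
It expresses the score through the length $r$ of the rescaled key instead of its position.
Each row of scores is then a positive multiple of $r-c/r$ for a constant $c>0$, which visibly increases with $r$.
Sections~\ref{sec:prelim} and~\ref{sec:ln} contain the entire proof and use no outside result.
The remaining sections give extensions on which that proof does not depend.

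\section{Theoretical Analysis}

\subsection{Preliminaries}\label{sec:prelim}

The setting, including the reduction to cosines below, is that of \citet{kim2026}.
There are $n$ tokens of hidden size $d$.
Layer $l$ has no learnable parameters and computes
\begin{gather*}
y_i^{(l)}=\mathrm{LayerNorm}(x_i^{(l-1)}),\qquad
S^{(l)}_{ij}=\ip{y_i^{(l)}}{y_j^{(l)}}/\sqrt d\quad(j\le i),\qquad
x_i^{(l)}=\sum_{j\le i}A^{(l)}_{ij}y_j^{(l)},
\end{gather*}
where row $i$ of $A^{(l)}$ is the softmax of $(S^{(l)}_{ij})_{j\le i}$, followed by zeros.
Here $\mathrm{LayerNorm}(x)=\sqrt d\,\Pi x/\|\Pi x\|$, and $\Pi$ subtracts the mean coordinate.
Kim et al.\ approximate $\Pi$ by the identity, and all our arguments cover both choices.

\begin{definition}[\citealp{kim2026}]
A score matrix $S$ has \emph{recency bias} if $S_{i1}<S_{i2}<\dots<S_{ii}$ for every $i$.
\end{definition}

Let $u_i=y_i^{(1)}/\sqrt d$, a unit vector, and let $\eps=e^{-\sqrt d}\in(0,1)$.
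LayerNorm ignores positive factors, so we may replace $x_i^{(1)}$ by the multiple $z_i$ in which $u_i$ has weight one:
\begin{equation}\label{eq:model}
z_i=u_i+\eps\sum_{k<i}e^{\sqrt d\ip{u_i}{u_k}}u_k,
\qquad
S^{(2)}_{ij}=\sqrt d\,\frac{\ip{z_i}{z_j}}{\|z_i\|\,\|z_j\|}.
\end{equation}
Thus $S^{(2)}$ is a function of the Gram matrix $G=(\ip{u_k}{u_l})_{k,l}$.

For independent inputs $x_i^{(0)}\sim\mathcal N(0,\mathbb I_d/d)$, the law of large numbers gives $G\to\mathbb I_n$ as $d\to\infty$.
In the theorem of Kim et al., ``$d\gg1$'' means that the scores are evaluated at this limit: $\ip{u_k}{u_l}$ is replaced by zero for $k\ne l$, in both layers.
We call this the \emph{large-$d$ model}.
Section~\ref{sec:gauss} treats the scores without this replacement.

\subsection{LayerNorm}\label{sec:ln}

\begin{theorem}[\citealp{kim2026}, Theorem 1]\label{thm}
For independent $\mathcal N(0,\mathbb I_d/d)$ input embeddings, the second-layer score matrix $S^{(2)}$ of the large-$d$ model has recency bias, for every $n$ and $d$.
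\end{theorem}

\begin{proof}
Since $G=\mathbb I_n$, we may take $u_1,\dots,u_n$ to be the standard basis of $\mathbb R^n$. Then
\[
z_j=(\underbrace{\eps,\dots,\eps}_{j-1},1,0,\dots,0),
\]
and the length $r_j=\|z_j\|$ increases strictly with $j$.
For $j<i$, the vector $z_i$ agrees with $z_j$ on the first $j$ coordinates, except that the entry $1$ is lowered to $\eps$. Hence
\begin{equation}\label{eq:key}
\ip{z_i}{z_j}=r_j^2-(1-\eps),
\qquad\text{so}\qquad
S^{(2)}_{ij}=\frac{\sqrt d}{r_i}\Bigl(r_j-\frac{1-\eps}{r_j}\Bigr).
\end{equation}
The bracket increases strictly with $r_j$ and is less than $r_i$.
Therefore $S^{(2)}_{i1}<\dots<S^{(2)}_{i,i-1}<\sqrt d=S^{(2)}_{ii}$.
\end{proof}

For comparison, the first proof of Kim et al.\ expands a product of two attention sums, computes both norms, and reaches a quotient proportional to $(e^{\sqrt d}+j-1)/(e^{2\sqrt d}+j-1)^{1/2}$.
It then compares the orders of growth in $j$.
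That comparison alone gives monotonicity only for large $j$, since a quotient such as $(10+j)/\sqrt j$ decreases at first.
A further calculation is therefore needed, as is a check of the diagonal.
Equation~\ref{eq:key} replaces the expansion, the norm formulas, and both checks.

\subsection{Residual Connection and Anisotropy}

Kim et al.\ also allow a residual connection, which adds $x_i^{(0)}$ to $x_i^{(1)}$, and anisotropic inputs $x_i^{(0)}=\xi_i+\sqrt{\alpha/(1-\alpha)}\,\xi_0$.
Here $0\le\alpha<1$, and $\xi_0,\dots,\xi_n$ are independent $\mathcal N(0,\mathbb I_d/d)$ vectors.
The large-$d$ model again replaces inner products by their limits, so that $\ip{u_k}{u_l}=\alpha$ for $k\ne l$ and $\|\Pi x_i^{(0)}\|^2=1/(1-\alpha)$.

\begin{proposition}[\citealp{kim2026}, Propositions 2 and 3]\label{prop:res}
In the large-$d$ model, $S^{(2)}$ has recency bias for every $0\le\alpha<1$, with or without the residual connection.
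\end{proposition}

Appendix~\ref{apd:res} derives this from Eq.~\ref{eq:key}.

\subsection{Distribution of Input Token Embeddings}\label{sec:gauss}

For fixed $n$ and large $d$, consecutive scores in Eq.~\ref{eq:key} differ by about $\sqrt d\,\eps^2$, whereas the discarded terms $\sqrt d\ip{u_k}{u_l}$ are of order one.
The convergence of $G$ therefore does not transfer the ordering to actual Gaussian samples.
We now keep these terms.
In the next two statements, $d\ge3$, the inputs are independent $\mathcal N(0,\mathbb I_d/d)$ vectors, and $S^{(2)}$ is the exact random matrix of Eq.~\ref{eq:model}.

\begin{proposition}\label{prop:mean}
There is an absolute constant $c>0$ such that $\E S^{(2)}$ has recency bias whenever $n\le c\,e^{\sqrt d/3}$.
More precisely, for $j<i\le n$,
\begin{equation}\label{eq:mean}
\E S^{(2)}_{ij}=b_i+\sqrt d\,\eps^2\bigl(\kappa^2(j-1)+O(n^3\eps)\bigr),
\end{equation}
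where $b_i$ does not depend on $j$, the implied constant is absolute, and $\kappa=\kappa(d)\ge1/2$ tends to $\sqrt e$ as $d\to\infty$.
\end{proposition}

\begin{proposition}\label{prop:sample}
For fixed $i>j>k$, we have $\Pr\bigl(S^{(2)}_{ij}>S^{(2)}_{ik}\bigr)\to1/2$ as $d\to\infty$.
\end{proposition}

Both are proved in Appendix~\ref{apd:gauss}.
By Proposition~\ref{prop:mean}, the conclusion of Theorem~\ref{thm} holds for the true expected scores, which the averaged simulations of Kim et al.\ estimate.
For fixed $n$, the off-diagonal gaps are asymptotically $e$ times those of the large-$d$ model.
By Proposition~\ref{prop:sample}, a version of Theorem~\ref{thm} that asserts the ordering almost surely, or with high probability, is false for $n\ge3$.
This agrees with the recency probability of $0.5000$ that they report for isotropic inputs at $d=64$.

\section{Conclusion}

The recency bias theorem of \citet{kim2026} rests on two facts about the rescaled attention outputs.
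Their lengths grow with position, and the inner product of each with any later output falls short of its squared length by a fixed amount.
These facts order each row of scores, including its diagonal entry.
With exact Gaussian inputs, the ordering persists in expectation, although sampling noise is much larger than the off-diagonal gaps.

\section*{Limitations}

Like the original theorem, our results concern the second layer of a model without learned weights, feed-forward networks, or positional encodings.
The short proof establishes Theorem~\ref{thm} in the large-$d$ model, which is the sense in which Kim et al.\ derive it.
The additional result for exact Gaussian inputs needs a longer argument, and we do not know whether its restriction on $n$ is necessary.

\begin{thebibliography}{8}

\bibitem[Ba et~al.(2016)]{ba2016}
Jimmy Lei Ba, Jamie Ryan Kiros, and Geoffrey E. Hinton. 2016.
Layer normalization. arXiv:1607.06450.

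\bibitem[Chi et~al.(2023)]{chi2023}
Ta-Chung Chi, Ting-Han Fan, Li-Wei Chen, Alexander Rudnicky, and Peter Ramadge. 2023.
Latent positional information is in the self-attention variance of Transformer language models without positional embeddings.
In \emph{Proceedings of ACL (Short Papers)}, pages 1183--1193.

\bibitem[Dawes et~al.(2026)]{dawes2026}
Cutter Dawes, Nick Alonso, Tom Figliolia, and Beren Millidge. 2026.
How local mixing encodes relative position in global NoPE attention. arXiv:2609.38109.

\bibitem[Haviv et~al.(2022)]{haviv2022}
Adi Haviv, Ori Ram, Ofir Press, Peter Izsak, and Omer Levy. 2022.
Transformer language models without positional encodings still learn positional information.
In \emph{Findings of EMNLP}, pages 1382--1390.

\bibitem[Kim et~al.(2026)]{kim2026}
Junu Kim, Xiao Liu, Zhenghao Lin, Lei Ji, Yeyun Gong, and Edward Choi. 2026.
LayerNorm induces recency bias in Transformer decoders.
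In \emph{Findings of ACL}. arXiv:2509.21042.

\bibitem[Vaswani et~al.(2017)]{vaswani2017}
Ashish Vaswani, Noam Shazeer, Niki Parmar, Jakob Uszkoreit, Llion Jones, Aidan N. Gomez, {\L}ukasz Kaiser, and Illia Polosukhin. 2017.
Attention is all you need. In \emph{Advances in Neural Information Processing Systems 30}.

\bibitem[Wu et~al.(2025)]{wu2025}
Xinyi Wu, Yifei Wang, Stefanie Jegelka, and Ali Jadbabaie. 2025.
On the emergence of position bias in Transformers. arXiv:2502.01951.

\bibitem[Zuo et~al.(2025)]{zuo2025}
Chunsheng Zuo, Pavel Guerzhoy, and Michael Guerzhoy. 2025.
Position information emerges in causal Transformers without positional encodings via similarity of nearby embeddings. arXiv:2501.00073.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:res}}\label{apd:res}

We follow the plan of \citet[Appendix A.3]{kim2026}: the numerator of the cosine does not depend on the key, while the norm of the key decreases.
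Equation~\ref{eq:key} replaces their expansions.

\begin{proof}
Let $a_j\in\mathbb R^n$ be row $j$ of $A^{(1)}$, and let $e_j$ be the $j$-th standard basis vector.
Put $w_j=a_j+\gamma e_j$, where $\gamma=(d(1-\alpha))^{-1/2}$ with the residual connection and $\gamma=0$ without it.
Then $h_j:=\Pi x_j^{(1)}/\sqrt d=\sum_k w_{jk}u_k$, and $S^{(2)}_{ij}/\sqrt d$ is the cosine between $h_i$ and $h_j$.
The coordinates of each $w_j$ sum to $1+\gamma$, so
\[
\ip{h_i}{h_j}=\alpha(1+\gamma)^2+(1-\alpha)\ip{w_i}{w_j}.
\]
For $j<i$, the vector $w_i$ equals $a_{i1}$ throughout the support of $w_j$.
Hence $\ip{w_i}{w_j}=(1+\gamma)a_{i1}$, and $\ip{h_i}{h_j}$ is positive and independent of $j$.

Take $z_j$ and $r_j$ as in the proof of Theorem~\ref{thm}, now with $\eps=e^{-(1-\alpha)\sqrt d}$.
Then $a_j=z_j/\sigma_j$, where $\sigma_j$ is the coordinate sum of $z_j$.
The identity in Eq.~\ref{eq:key} reads $\eps\sigma_j=r_j^2-(1-\eps)$.
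Thus $\|a_j\|=\eps/(r_j-(1-\eps)/r_j)$ decreases strictly in $j$.
So do $\|w_j\|^2=\|a_j\|^2+2\gamma/\sigma_j+\gamma^2$ and $\|h_j\|$, and the cosine increases strictly over $j<i$.
It remains below its diagonal value $1$, because $G$ is positive definite and $w_i,w_j$ are not proportional.
\end{proof}

\subsection{Proof of Propositions \ref{prop:mean} and \ref{prop:sample}}\label{apd:gauss}

\begin{proof}
The $u_i$ are independent and uniform on the unit sphere of the range of $\Pi$, a space of dimension $m\in\{d-1,d\}$.
Write
\[
z_i=u_i+\eta_i,\qquad
v_i=z_i/\|z_i\|=u_i+\delta_i,\qquad
p_i=\eta_i-\ip{\eta_i}{u_i}u_i.
\]
Almost surely $z_i\ne0$: for $i\ge2$, given the other tokens, at most one value of $u_1$ makes it vanish.
All implied constants below are absolute.

\medskip\noindent\emph{Error bounds.}
The variable $t=\ip{u_1}{u_2}$ is symmetric, and its even moments satisfy
\[
\E t^{2k}=\frac{(2k-1)!!}{m(m+2)\cdots(m+2k-2)}\le\frac{(2k-1)!!}{m^k}.
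\]
Hence $\E e^{3\sqrt d\,t}\le e^{9d/(2m)}\le e^9$, and Minkowski's inequality gives $\E\|\eta_i\|^3=O(n^3\eps^3)$.

Put $\rho=\|z_i\|-1$, so that $|\rho|\le\|\eta_i\|$.
From $u_i+\eta_i=(1+\rho)v_i$ and the squared norms of its two sides, we obtain
\[
\delta_i=\eta_i-\rho v_i,
\qquad
\delta_i-p_i=\tfrac12\bigl(\rho^2-\|\eta_i\|^2\bigr)u_i-\rho\,\delta_i.
\]
Thus $\|\delta_i\|\le2\|\eta_i\|$ and $\|\delta_i-p_i\|\le3\|\eta_i\|^2$.
Since also $\|p_i\|\le\|\eta_i\|$, H\"older's inequality gives
\begin{gather}
\E\bigl|\ip{v_i}{v_j}-\ip{u_i}{u_j}\bigr|\le\E\|\delta_i\|+\E\|\delta_j\|=O(n\eps),\label{eq:first}\\
\E\ip{\delta_i}{\delta_j}=\E\ip{p_i}{p_j}+O(n^3\eps^3).\label{eq:third}
\end{gather}

\medskip\noindent\emph{Expected scores.}
For $j<i$,
\[
S^{(2)}_{ij}/\sqrt d=\ip{v_i}{v_j}=\ip{v_i}{u_j}+\ip{u_i}{\delta_j}+\ip{\delta_i}{\delta_j}.
\]
The vector $v_i$ is a symmetric function of $u_1,\dots,u_{i-1}$.
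The first term therefore has the same mean for all $j<i$, which we call $b_i/\sqrt d$.
The second term has mean zero, because $u_i$ is centered and independent of $\delta_j$.

For the third term we use Eq.~\ref{eq:third}.
The average of $e^{\sqrt d\ip{u_i}{u_k}}(u_k-\ip{u_i}{u_k}u_i)$ over $u_i$ is invariant under the orthogonal maps that fix $u_k$.
It therefore equals $\kappa u_k$, where
\[
\kappa=\E\bigl[e^{\sqrt d\,t}(1-t^2)\bigr]
=\E\bigl[\cosh(\sqrt d\,t)(1-t^2)\bigr]\ge1-\frac1m\ge\frac12.
\]
With $s_i=\sum_{k<i}u_k$, this gives $\E[p_i\mid u_1,\dots,u_{i-1}]=\eps\kappa s_i$. Consequently,
\[
\E\ip{p_i}{p_j}
=\eps\kappa\,\E\ip{s_i}{p_j}
=\eps\kappa\,\E\ip{s_j}{p_j}
=\eps^2\kappa^2\,\E\|s_j\|^2
=\eps^2\kappa^2(j-1).
\]
The second equality holds because $u_j\perp p_j$, while later tokens are centered and independent of $p_j$.
This proves Eq.~\ref{eq:mean}.

When $n^3\eps$ is below a small absolute constant, Eq.~\ref{eq:mean} increases strictly over $j<i$.
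In the same range, Eq.~\ref{eq:first} and $\E t=0$ give $\E S^{(2)}_{ij}<\sqrt d=S^{(2)}_{ii}$.
Finally, $\sqrt d\,t$ converges in distribution to $\mathcal N(0,1)$ and $e^{\sqrt d\,t}$ is bounded in $L^3$, so $\kappa\to\sqrt e$.
This proves Proposition~\ref{prop:mean}.

\medskip\noindent\emph{Individual samples.}
Fix $i>j>k$; by causality we may take $n=i$.
Given $u_i$, the variables $\ip{u_i}{u_j}$ and $\ip{u_i}{u_k}$ are independent copies of $t$.
Hence $\sqrt d\ip{u_i}{u_j-u_k}$ converges in distribution to $\mathcal N(0,2)$.
Since $\sqrt d\,\eps\to0$, Eq.~\ref{eq:first} shows that $S^{(2)}_{ij}-S^{(2)}_{ik}$ has the same limit.
This proves Proposition~\ref{prop:sample}.
\end{proof}

\end{document}
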